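# Common Denominators and Formulation Size for Multiobjective Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiobjective fractional program is called a formulation of a polytope if that polytope is the face of its efficient frontier on which the sum of the ratios is least. With linear data and a common denominator, the least number of inequalities in a formulation is the extension complexity. With different denominators it is shown to be governed by the cones at the vertices. Precisely, for a family of full-dimensional rational polytopes with polynomial-time linear optimization, linear fractional formulations of all invertible rational affine images can be constructed in polynomial time if and only if extended formulations of the vertex cones can. With convex quadratic numerators and constraints, every such family has formulations of polynomial size. The three classes are exponentially separated. In particular, there are linear fractional programs of polynomial size whose frontiers can be reproduced with a common denominator, but only at exponential size, even with semidefinite representable convex–concave data.

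**Key words:** common denominator, efficiency condition, extended formulation, matching polytope, multiobjective fractional programming problem

## 1. Introduction

Conflicting criteria are often ratios, such as cost per unit of output. A single ratio of a nonnegative convex function to a positive concave function can be removed by a change of variables, as shown by Charnes and Cooper [6] for linear data and by Schaible [20] in general. The same change of variables removes any number of ratios that share a denominator. Problems with different denominators behave differently even when the data are linear; see Kornbluth and Steuer [13].

The problem studied here is

$$\text{(MFP)}\qquad \min\ r(x)=\left(\frac{f_0(x)}{g_0(x)},\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)^T,\qquad \text{s.t. } x\in P,$$

where $P$ is nonempty, compact and convex, the data are continuous, and $g_i>0$ on $P$. The problem is *linear* if $P$ is a polytope and all $f_i,g_i$ are affine. Its *upper image* is $r(P)+R^{p+1}_+$, and its *efficient frontier* is the set of minimal points of $r(P)$.

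Liang, Huang and Pardalos [15] extend the single-ratio theory to (MFP) in two ways. The first keeps the denominators apart and gives each ratio its own scale factor $g_i(x_0)/g_i(x)$. The second, which underlies their Bector type dual, writes all ratios over the product of the denominators. Since this does not preserve linearity or convexity, generalized convexity must be assumed anew for the resulting data.

It is natural to ask whether some better reformulation, possibly with new variables, achieves a common denominator. A nonconvex upper image is an obvious obstruction. We show that there is a second obstruction, namely size, which persists when the upper image is a convex polyhedron. To measure it, we consider flat faces of the frontier.

DEFINITION 1.1. Let $\sigma=\min_{x\in P}\sum_{i=0}^p r_i(x)$. Problem (MFP) is a *formulation* of a polytope $Q\subset R^p$ if

$$Q=\Big\{(r_1(x),\dots,r_p(x)) : x\in P,\ \sum_{i=0}^p r_i(x)=\sigma\Big\}.$$

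The number $\sigma$ is counted as part of the formulation.

Write $e$ for the all-ones vector and $\hat y=(\sigma-e^Ty,\,y)$. The points $\hat y$, $y\in Q$, form the face of the frontier exposed by equal weights. Other positive weights reduce to this case by scaling. For a linear formulation, $y\in Q$ exactly when the linear system $x\in P$, $f_i(x)\le \hat y_i g_i(x)$ $(i=0,\dots,p)$ is solvable.

DEFINITION 1.2. An *extended formulation* of a polyhedron $Q$ is a linear system together with an affine map from its solution set onto $Q$. The least number of inequalities in such a system is denoted by $\mathrm{xc}(Q)$. The *radial cone* of $Q$ at $v\in Q$ is $K_Q(v)=v+\mathrm{cone}(Q-v)$.

A radial cone is obtained by deleting the inequalities that are inactive at $v$. Affine maps carry radial cones to radial cones of the image.

DEFINITION 1.3. A sequence $(Q_n)$ of full-dimensional rational polytopes is *tractable* if the dimensions and the encoding lengths of the vertices are polynomial in $n$, and an optimal vertex for a rational linear objective can be found in time polynomial in $n$ and the length of the objective.

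Our results describe three classes of formulations.

(i) With linear data and a common denominator, formulations amount to extended formulations (Theorem 3.1). This is a restatement of the classical transformation.

(ii) With linear data and different denominators, all invertible rational affine images of a tractable family have polynomial-time constructible formulations if and only if its radial cones at vertices have polynomial-time constructible extended formulations (Theorem 3.2). This is the main result.

(iii) With affine denominators and convex quadratic numerators and constraints, every tractable family has formulations of polynomial size (Theorem 3.3).

The matching polytope separates (i) from (ii) exponentially (Corollary 3.1). A pyramid over it separates (ii) from (iii) exponentially (Corollary 2.1). No complexity hypothesis is used. After constants are added to the objectives, all problems constructed below satisfy the assumptions of [15] with ordinary convexity.

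He, Liu and Tawarmalani [10] study convex hulls of ratios through projective maps and common denominators, whereas we study the frontier itself. Ventura and Eisenbrand [22] found small extended formulations for the radial cones of the perfect matching polytope, and Walter and Weltge [24] developed the subject further.

The closest recent work concerns the virtual extended formulations of Hertrich and Loho [11], which are differences of two linear programs; see also [3]. It is proved in [23] that polynomial-time optimization yields small virtual formulations and, for integral polytopes, small exact $(\max,+,-)$-circuits. Our construction for (ii) also subtracts one linear program from another, but it needs the subtracted function to be separable. Corollary 2.1 shows that the analogue of the theorem of [23] is false for linear fractional formulations.

Several tools are borrowed: the simulation of Boolean circuits by linear programs [2], its combination with exponentially large penalties, in the spirit of Hrubeš [12], and digit extraction on shifted grids [16]. The new ingredients are the rigidity of the denominators in Section 2 and their use to subtract a convex function in Section 3.

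We use the following known results. Let $M_n$ be the matching polytope of the complete graph on $n$ vertices. It is tractable [7]. The size of a semidefinite representation is the order of its matrix inequality.

(A) For even $n$, the perfect matching polytope has extension complexity $2^{\Omega(n)}$ [19], and each of its semidefinite representations has size $2^{\Omega(n)}$ [18]. By passing to a face, both bounds hold for $M_n$.

(B) The cone generated by the cut polytope of the complete graph on $n$ vertices has extension complexity $2^{\Omega(n)}$ [5]; see [24, Section 2].

(C) For rational polyhedra whose defining inequalities each have polynomial length, separation and optimization are polynomially equivalent. For a polytope, either one yields, in polynomial time, a maximal affinely independent set of vertices and a representation of a given rational point of the polytope as a convex combination of affinely independent vertices [9, Chapter 6].

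Upper bounds on size refer to binary encoding length. Lower bounds count only inequalities or matrix orders, and allow arbitrary real coefficients. For vectors, $y<y'$ means strict inequality in every component.

Section 2 derives lower bounds from an efficiency condition. Section 3 treats the three classes in turn, and Section 4 contains concluding remarks.

## 2. Efficiency Conditions

Throughout this section, (MFP) is a linear formulation of a full-dimensional polytope $Q$, and $P$ is described by equations and $m$ inequalities.

We may assume that $\sigma=0$ and $g_0=1$. The first is achieved by subtracting $\sigma$ from $r_0$. The second is achieved by the projective map $x\mapsto (x,1)/g_0(x)$, which preserves linearity and the values of the ratios. It also preserves $m$, since the sign constraint on the new variable is never active and is therefore redundant.

For $\gamma\in R^p$ with $\gamma>0$, let

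$$P_\gamma=\Big\{x\in P:\ g_i(x)=\gamma_i\ (1\le i\le p),\ \ f_0(x)+\sum_{i=1}^p \frac{f_i(x)}{\gamma_i}=0\Big\},$$

and let $Q_\gamma$ be its image under $x\mapsto(f_i(x)/\gamma_i)_{i=1}^p$. Each $Q_\gamma$ is a possibly empty polytope with $\mathrm{xc}(Q_\gamma)\le m$, and $Q$ is their union.

LEMMA 2.1. *Let $x\in P_\gamma$ and $x'\in P_{\gamma'}$ have images $y$ and $y'$. Then*

$$\sum_{i=1}^p\Big(\frac{\gamma_i'}{\gamma_i}-1\Big)(y_i'-y_i)\ge 0. \tag{1}$$

*Equality holds if $x$ and $x'$ lie in the relative interior of the same face of $P$.*

*Proof.* For affine data, the quotient inequality of [15, Lemma 2.1] is the identity

$$\nabla r_i(x)^T(x'-x)=\frac{g_i(x')}{g_i(x)}\,\big(r_i(x')-r_i(x)\big).$$

Sum over $i=0,\dots,p$. Since $g_0=1$ and $r_0(x')-r_0(x)=-e^T(y'-y)$, the result is the left side of (1). It is nonnegative because $x$ minimizes $\sum_i r_i$ over $P$. In the last case the direction $x-x'$ is also feasible at $x$, so the sum vanishes. □

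We shall use the numbers

$$c_i(\gamma,\gamma')=\frac{\gamma_i'}{\gamma_i}+\frac{\gamma_i}{\gamma_i'}-2\ge 0,$$

which vanish only when $\gamma_i=\gamma_i'$.

LEMMA 2.2. *Finitely many of the polytopes $Q_\gamma$ cover $Q$.*

*Proof.* For a face $\Phi$ of $P$, let $Y_\Phi\subset Q$ be the image of the minimizers of $\sum_i r_i$ that lie in the relative interior of $\Phi$. These finitely many sets are semialgebraic and cover $Q$.

For two such minimizers, (1) is an equation in both orders. Subtracting the two equations gives

$$\sum_{i=1}^p c_i(\gamma,\gamma')(y_i'-y_i)=0.$$

Hence $y<y'$ implies $\gamma=\gamma'$.

Given $y\in\operatorname{int}Y_\Phi$, choose $y'\in Y_\Phi$ with $y'>y$. All points near $y$ also lie strictly below $y'$. Thus the denominator vector of these minimizers is a well-defined, locally constant function on $\operatorname{int}Y_\Phi$. It takes finitely many values, because a semialgebraic set has finitely many components [4].

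Each set $Y_\Phi\setminus\operatorname{int}Y_\Phi$ is semialgebraic with empty interior, and so is nowhere dense. Therefore finitely many $Q_\gamma$ cover a dense subset of $Q$. Being closed, they cover $Q$. □

The next theorem says that different denominators give no advantage near a vertex that is least in every coordinate.

THEOREM 2.1. *Suppose that $v\in Q$ and $Q\subset v+R^p_+$. Then exactly one $\gamma$ has the property that $Q_\gamma$ contains both $v$ and an interior point of $Q$. For this $\gamma$, the polytopes $Q$ and $Q_\gamma$ coincide near $v$. In particular,*

$$\mathrm{xc}(K_Q(v))\le m.$$

*Proof.* Suppose first that $Q_\gamma$ and $Q_{\gamma'}$ both contain $v$ and a common point $y>v$. Apply (1) to $y\in Q_\gamma$, $v\in Q_{\gamma'}$, and then to $y\in Q_{\gamma'}$, $v\in Q_\gamma$. Adding the results gives

$$\sum_{i=1}^p c_i(\gamma,\gamma')(v_i-y_i)\ge0,$$

so $\gamma=\gamma'$.

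Take a finite cover from Lemma 2.2, and an open ball $B$ about $v$ that misses every member not containing $v$. Every point $y$ of the convex set $B\cap\operatorname{int}Q$ satisfies $y>v$. By the first paragraph, the members containing $v$ partition this set into finitely many relatively closed subsets. By connectedness, one member $Q_\gamma$ contains all of it, and hence contains $B\cap Q$.

If $Q_{\gamma'}$ contains $v$ and an interior point of $Q$, then by convexity it meets $B\cap\operatorname{int}Q$, and so $\gamma'=\gamma$. Finally, $K_Q(v)=K_{Q_\gamma}(v)$ is an affine image of a radial cone of $P_\gamma$, which needs at most $m$ inequalities. □

COROLLARY 2.1. *Every linear formulation of the cut polytope of the complete graph on $n$ vertices has $2^{\Omega(n)}$ inequalities. The same holds for the tractable pyramids*

$$\widetilde M_n=\operatorname{conv}\big(\{0\}\cup(\{1\}\times M_n)\big).$$

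*Proof.* Both polytopes are full-dimensional, contain $0$ and lie in the nonnegative orthant. For the first, combine Theorem 2.1 with (B). For the second, $\{1\}\times M_n$ is a hyperplane section of the radial cone at $0$, so (A) applies. □

## 3. Formulations

We begin with a common denominator, and then allow different denominators, first with linear and then with quadratic data.

### 3.1. COMMON DENOMINATOR

THEOREM 3.1. *Let (MFP) be a formulation of $Q$ with $g_0=\dots=g_p=g$.*

(I) *If it is linear with $m$ inequalities, then $\mathrm{xc}(Q)\le m$.*

(II) *If the $f_i$ are nonnegative and convex, $g$ is concave, and*

$$\{(x,a,b): x\in P,\ f(x)\le a,\ b\le g(x)\}$$

*has a semidefinite representation of size $m$, then $Q$ has one of size $m+O(p)$.*

*Proof.* (I) The normalization of Section 2 makes every denominator equal to $1$, so $Q=Q_e$.

(II) Add the constraints $a_i\le\max_P f_i$, $b\ge\min_P g$ and $e^Ta=\sigma b$, and project onto $(a,b)$. This gives a nonempty bounded set $S$ with a representation $A_0+A(a,b)+B(u)\succeq0$ of size $m+O(p)$.

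Since $f\ge0$, we have $a/b\ge r(x)$, and $e^Ta=\sigma b$ forces equality. Hence $\{a/b:(a,b)\in S\}=\{\hat y:y\in Q\}$. This set consists of the vectors $z$ for which

$$tA_0+A(z,1)+B(u)\succeq0$$

for some $t\ge0$ and $u$. Indeed, $t=0$ is impossible, since it would make $(z,1)$ a recession direction of $S$. □

Conversely, a polytope that maps affinely onto $Q$ gives a linear formulation with $g=1$, $\sigma=0$ and $r=\hat y$.

### 3.2. DIFFERENT DENOMINATORS AND LINEAR DATA

A *linear description* of a finite function $F$ on a unit cube is a rational linear program

$$F(y)=\min\{c^Tu: Au\ge By+b\}.$$

Cramer's rule gives a computable bound of polynomial length for the Lipschitz constant of $F$ and for the norms of suitable optimal primal and dual solutions, uniformly on the cube [21, Chapter 10]. We therefore bound primal and dual variables whenever convenient. A condition $t\ge F(y)$ is a linear system in additional variables.

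The first lemma shows that one ratio can subtract one convex function of one variable.

LEMMA 3.1. *Let $F$ on $[0,1]^p$ and $\phi$ on $[0,1]$ be given by linear descriptions, and put $\psi(y)=F(y)-\sum_i\phi(y_i)$. One can compute in polynomial time a number $L>0$ and a linear problem (MFP) whose efficient frontier is*

$$\big\{\big(\psi(y)/L-e^Ty,\ y\big): y\in[0,1]^p\big\}. \tag{2}$$

*Proof.* By linear programming duality, there are a polytope $\Pi$ and affine functions $a,\beta$ with $\phi(t)=\max_{\pi\in\Pi}\{a(\pi)t+\beta(\pi)\}$ on $[0,1]$. Choose $\Gamma\ge1$ of polynomial length such that $|a|\le\Gamma$ on $\Pi$ and $F(y)-\Gamma e^Ty$ is nonincreasing in each variable. Put $\alpha=a+2\Gamma$, $L=3\Gamma$ and

$$H(t)=\phi(t)+2\Gamma t=\max_{\pi\in\Pi}\{\alpha(\pi)t+\beta(\pi)\}.$$

Since $\alpha\ge\Gamma$, the function $H$ is strictly increasing.

Let $P$ be given by

$$\mu\in[0,1]^p,\quad t\ge F(\mu),\quad \pi_i\in\Pi,\quad H(\mu_i)\le s_i\le\alpha(\pi_i)+\beta(\pi_i)\quad(1\le i\le p),$$

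with $t$ and the auxiliary variables bounded. Define

$$r_0=\frac{t-\Gamma e^T\mu-e^Ts}{L},\qquad r_i=\frac{s_i-\beta(\pi_i)}{\alpha(\pi_i)}\quad(1\le i\le p).$$

At a feasible point put $y_i=r_i$. Then $y_i\le1$, and $y_i\ge0$ because $s_i\ge H(0)\ge\beta(\pi_i)$. Moreover,

$$H(\mu_i)\le s_i=\alpha(\pi_i)y_i+\beta(\pi_i)\le H(y_i),$$

so $\mu\le y$. It follows that

$$Lr_0\ \ge\ F(y)-\Gamma e^Ty-\sum_iH(y_i)=\psi(y)-Le^Ty. \tag{3}$$

For any $y\in[0,1]^p$, equality is attained with $\mu=y$, $t=F(y)$, $s_i=H(y_i)$ and $\pi_i$ optimal at $y_i$. The right side of (3) is strictly decreasing in each $y_i$. Hence the frontier is (2). □

A *network* with input $x$ is a sequence of units

$$u_l=\max\{0,\ell_l(x,u_1,\dots,u_{l-1})\},\qquad l=1,\dots,k,$$

where the $\ell_l$ are rational affine functions. Denote the resulting vector by $\bar u(x)$. Networks can compute maxima, minima and absolute values, and any nonnegative quantity computed can be made a unit. The *relaxation* of the network is

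$$u_l\ge0,\qquad u_l\ge\ell_l(x,u)\qquad(1\le l\le k). \tag{4}$$

LEMMA 3.2. *Let the integer $R\ge1$ bound the $1$-norms of the linear parts of the $\ell_l$.*

(I) *With $w_l=(2R+1)^{k-l}$, every solution of (4) satisfies $w^Tu-w^T\bar u(x)\ge\|u-\bar u(x)\|_1$.*

(II) *The function $W(x,u)=\sum_l(1+R^2)^{k-l}u_l\,(u_l-\ell_l(x,u))$ is nonnegative on the solutions of (4), and vanishes there exactly when $u=\bar u(x)$. For $\rho=(1+R^2)^k$, the quadratic function $W+\rho\|x\|_2^2$ is convex.*

*Proof.* (I) Put $\varepsilon_l=u_l-\bar u_l(x)$ and $S_l=\sum_{j\le l}|\varepsilon_j|$. By (4), $\varepsilon_l\ge-RS_{l-1}$, so $|\varepsilon_l|\le\varepsilon_l+2RS_{l-1}$. Thus $S_l\le\varepsilon_l+(2R+1)S_{l-1}$, and iteration gives $S_k\le w^T\varepsilon$.

(II) Under (4), the $l$th term is nonnegative, and it vanishes exactly when $u_l=\max\{0,\ell_l(x,u)\}$. The quadratic part of $u_l(u_l-\ell_l)$ is at least

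$$\tfrac12u_l^2-\tfrac12R^2\Big(\|x\|_2^2+\sum_{j<l}u_j^2\Big).$$

Summing with the stated weights bounds the quadratic part of $W$ below by $\frac12\|u\|_2^2-\frac12\rho\|x\|_2^2$. □

LEMMA 3.3. *Let $N=2^\kappa$ and let $\delta>0$ be rational. In time polynomial in $\kappa$ and the length of $\delta$, one can construct a network which, for $\xi\in[0,2N]$, computes $\Delta(\xi)=\operatorname{dist}(\xi,\mathbb Z)$ and a vector $b(\xi)\in[0,1]^{\kappa+1}$. Whenever $\Delta(\xi)\ge\delta$, this vector is the binary expansion of $\lfloor\xi\rfloor$.*

*Proof.* To obtain $\Delta$, apply the maps $t\mapsto 2^l-|t-2^l|$ for $l=\kappa,\dots,0,-1$. They preserve the distance to $\mathbb Z$ and end in $[0,\frac12]$. For the digits, put $\xi_{\kappa+1}=\xi$ and, for $l=\kappa,\dots,0$,

$$b_l=\min\{1,\max\{0,(\xi_{l+1}-2^l)/\delta\}\},\qquad \xi_l=\xi_{l+1}-2^lb_l.$$

If $\Delta(\xi)\ge\delta$, induction gives $|\xi_{l+1}-2^l|\ge\delta$, so each $b_l$ is the correct digit. □

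LEMMA 3.4. *Suppose that a polynomial-time algorithm assigns to each $z\in\{0,1\}^h$ a linear description of a function $F_z$ on $[0,1]^p$. Then one can compute in polynomial time a linear description of a function $\Theta$ on $[0,1]^p\times[0,1]^h$ with $\Theta(\cdot,z)=F_z$ for all $z\in\{0,1\}^h$.*

*Proof.* In the description of $F_z$, make the objective a variable, bound all variables by an integer, rescale them to $[0,1]$, and clear the denominators in the constraints. The program becomes $\min\{\ell_0(u):\ell_j'(y,u)\le0\}$ over a unit cube, with integer coefficients.

Let the integer $R$ bound the sum of suitable optimal multipliers, and put $\ell_j=\ell_0+R\ell'_j$. Lagrangian duality gives

$$F_z(y)=\min_{u\in[0,1]^s}\ \max_{0\le j\le s}\ell_j(y,u). \tag{5}$$

After padding, $s$ is polynomial and independent of $z$, and every coefficient is a difference of two $s$-digit binary numbers. The digits are computed from $z$ by a polynomial-time constructible circuit of NOT and AND gates.

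Substitute this circuit into (5). Replace NOT by $a\mapsto1-a$. Replace every AND gate, and every product of a digit with a component of $(y,u)$, by a new variable $\omega$ subject to McCormick's inequalities [17],

$$\max\{0,a+b-1\}\le\omega\le\min\{a,b\},$$

where $a$ and $b$ are the two factors. These inequalities are solvable for all $a,b\in[0,1]$, keep $\omega$ in $[0,1]$, and force $\omega=ab$ if one factor is $0$ or $1$. Minimizing over $u$ and the new variables defines $\Theta$. □

From now on, $(Q_n)$ is tractable and $Q=T(Q_n)\subset R^p$, where $T$ is an invertible rational affine map. "Polynomial" refers to $n$ and the length of $T$. Translating the objectives and scaling them by a common positive factor does the same to the formulated polytope, so we may place $Q$ in any fixed cube.

Let $\psi(y)$ and $\psi_v(y)$ be the distances, in the maximum norm, from $y$ to $Q$ and to $K_Q(v)$.

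LEMMA 3.5. *Let $Q\subset[0,1]^p$. There are a computable $N=2^\kappa$, with $\kappa$ polynomial, and a polynomial-time map $q\mapsto v(q)$ from $\{0,\dots,N\}^p$ to the vertices of $Q$, such that*

$$\psi(y)=\psi_{v(q)}(y)\qquad\text{whenever }\|y-q/N\|_\infty\le1/N.$$

*Proof.* By duality,

$$\psi(y)=\max\{a^Ty-\beta:\ \|a\|_1\le1,\ a^Tw\le\beta\text{ for all vertices }w\text{ of }Q\}.$$

The maximum is attained at a vertex $(a,\beta)$ of this polyhedron, and all such vertices have polynomial length. Hence there is a computable $\varepsilon>0$ of polynomial length such that each of their slacks $\beta-a^Tw$ is either $0$ or greater than $\varepsilon$. Choose $N\ge2(p+1)/\varepsilon$.

By (C), we can find a point $\bar w\in Q$ nearest to $q/N$ and write it as a convex combination of at most $p+1$ vertices. Let $v=v(q)$ be one with the largest weight. If the vertex $(a,\beta)$ is optimal at $y$, then

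$$\beta-a^T\bar w=a^T(y-\bar w)-\psi(y)\le \frac1N+\psi(q/N)-\psi(y)\le\frac2N.$$

Thus $\beta-a^Tv\le2(p+1)/N\le\varepsilon$, and so $a^Tv=\beta$. The inequality $a^Tw\le\beta$ is therefore valid on $K_Q(v)$, which gives $\psi_v(y)\ge\psi(y)$. The reverse inequality follows from $Q\subset K_Q(v)$. □

THEOREM 3.2. *For a tractable family $(Q_n)$, the following are equivalent.*

(a) *Given $n$ and a vertex $v$ of $Q_n$, an extended formulation of $K_{Q_n}(v)$ can be computed in polynomial time.*

(b) *Given $n$ and an invertible rational affine map $T$, a linear formulation of $T(Q_n)$ can be computed in polynomial time.*

(c) *Statement (b) holds with a formulation whose upper image is a convex polyhedron.*

*Proof.* Clearly (c) implies (b).

(a) ⇒ (c). Assume that $Q\subset[0,1]^p$, and take $N$ from Lemma 3.5. By (a), a linear description of $\psi_{v(q)}$ can be computed from the binary digits of $q$. Entries exceeding $N$ are read as $N$. Lemma 3.4 gives a function $\Theta$ with

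$$\Theta(y,\text{digits of }q)=\psi(y)\qquad\text{whenever } q\in\{0,\dots,N\}^p,\ \|y-q/N\|_\infty\le1/N. \tag{6}$$

Let $\Lambda\ge1$ be a Lipschitz constant of $\Theta$ in the maximum norm, of polynomial length.

Put $\delta=1/(4p+4)$. By Lemma 3.3, one network with input $t\in[0,1]$ has among its units, for $j=0,\dots,p$,

$$b^j(t)=b\Big(Nt+\frac j{p+1}\Big),\qquad \theta^j(t)=\max\Big\{0,\ 2-\frac1\delta\,\Delta\Big(Nt+\frac j{p+1}\Big)\Big\}.$$

If $\theta^j(t)\le1$, then $b^j(t)$ encodes an integer in $\{0,\dots,N\}$ within distance $1$ of $Nt$. For each $t$, at most one $j$ has $\theta^j(t)>0$, because the shifts are at least $4\delta$ apart modulo $1$. Since there are $p+1$ shifts, every $y\in[0,1]^p$ has an index $j^*$ with $\theta^{j^*}(y_i)=0$ for all $i$.

For each $i$, introduce a copy $u^i$ of the relaxation (4) with input $y_i$. Denote its components corresponding to $b^j$ and $\theta^j$ by $b^{ij}$ and $\theta^{ij}$, and require $b^{ij}\le e$. With $w$ as in Lemma 3.2(I), let $F(y)$ be the minimum of $t+2\Lambda\sum_iw^Tu^i$ subject to these constraints and

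$$t\ge\Theta(y,b^{1j},\dots,b^{pj})-\Lambda\sum_i\theta^{ij}\qquad(j=0,\dots,p). \tag{7}$$

Put $\phi=2\Lambda w^T\bar u$. By Lemma 3.2(I), $\phi$ is the minimum of $2\Lambda w^Tu$ over (4), so it has a linear description. We claim that

$$F(y)=\psi(y)+\sum_i\phi(y_i). \tag{8}$$

For the upper bound, take $u^i=\bar u(y_i)$ and $t=\psi(y)$. If all $\theta^{ij}\le1$, then the $j$th inequality of (7) follows from (6). Otherwise its last term is at most $-\Lambda$, while its first term exceeds the value $\psi(y)$ at $j^*$ by at most $\Lambda$. So this point is feasible.

For the lower bound, take any feasible point and put $E=\sum_iw^T(u^i-\bar u(y_i))$. By Lemma 3.2(I), $E\ge\sum_i\|u^i-\bar u(y_i)\|_1$. Inequality (7) for $j^*$, together with (6), gives $t\ge\psi(y)-2\Lambda E$. The objective equals $t+2\Lambda E+\sum_i\phi(y_i)$, which proves (8).

Lemma 3.1 now gives a linear problem with frontier (2). On this frontier the sum of the objectives is $\psi(y)/L$, which is nonnegative and vanishes exactly on $Q$. Hence the problem is a formulation of $Q$. Its upper image is a convex polyhedron because $\psi$ is convex and piecewise linear.

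(b) ⇒ (a). Given $v$, the polytope

$$\{c:\ \|c\|_\infty\le1,\ c^T(w-v)\ge0\text{ for all }w\in Q_n\}$$

is full-dimensional and can be separated in polynomial time. By (C), we find $p$ linearly independent vectors in it. Use them as the rows of a matrix $C$, and put $T(w)=C(w-v)$. Then $0\in Q=T(Q_n)\subset R^p_+$.

Compute an interior point $y$ of $Q$ and a linear formulation of $Q$, normalized as in Section 2. For $\varepsilon>0$, consider the linear system

$$x,x'\in P,\quad g(x)=g(x'),\quad f(x)=0,\quad f_i(x')=\varepsilon\hat y_ig_i(x')\quad(0\le i\le p). \tag{9}$$

By Theorem 2.1, it is solvable for all small $\varepsilon$. Its solvability depends only on the signs of the minors of its augmented matrix. These are polynomials in $\varepsilon$ of polynomial degree and coefficient length. Hence we can compute $\varepsilon_0\in(0,1]$ of polynomial length such that none of them has a root in $(0,\varepsilon_0]$ unless it vanishes identically. Thus (9) is solvable at $\varepsilon_0$.

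Find a solution and put $\gamma=(g_i(x))_{i=1}^p$. Then $Q_\gamma$ contains $0$ and the interior point $\varepsilon_0y$ of $Q$, so $\gamma$ is the vector of Theorem 2.1. The constraints of $P_\gamma$ that are active at $x$ give an extended formulation of $K_Q(0)$. Composing with $T^{-1}$ proves (a). □

COROLLARY 3.1. *For each $n$, one can construct in polynomial time a linear formulation of $M_n$ with nonnegative numerators whose efficient frontier is also the frontier of a multiobjective linear program. Every problem with a common denominator and this frontier has size $2^{\Omega(n)}$, whether it is linear or semidefinite representable as in Theorem 3.1(II).*

*Proof.* We verify (a), following [22, 24]. By [7], the radial cone of the perfect matching polytope at a perfect matching $J$ is given by three kinds of constraints: the degree equations, nonnegativity outside $J$, and the requirement that every cut containing exactly one edge of $J$ has weight at least $1$.

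Fix $ab\in J$, contract the other edges of $J$, and delete $ab$. By the max-flow min-cut theorem, the cut inequalities belonging to $ab$ hold exactly when this graph, with capacities $y$, carries an $a$–$b$ flow of value at least $1-y_{ab}$. This gives an explicit extended formulation of polynomial size.

The polytope $M_n$ is the projection of the perfect matching polytope on $2n$ vertices onto the edges within a fixed set of $n$ vertices. Projecting the radial cones proves (a) for $M_n$.

Take the problem with frontier (2) constructed in Theorem 3.2, and add $p$ to $r_0$ so that all numerators are nonnegative. Minimizing the coordinates over the convex hull of its frontier is a multiobjective linear program with the same frontier. Any problem with this frontier is a formulation of $M_n$, so Theorem 3.1 and (A) give the lower bounds. □

### 3.3. DIFFERENT DENOMINATORS AND QUADRATIC DATA

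The next lemma is a zero-set variant of the exact circuit results of [23], and no novelty is claimed for its method. We prove the form needed here, using the decomposition of Frank and Tardos [8] and Adleman's counting argument [1].

LEMMA 3.6. *There exists a network of polynomial size with input $y\in R^p$ whose last unit vanishes exactly on $Q$.*

*Proof.* Put $D=p+1$ and $C=\mathrm{cone}(\{1\}\times Q)$. This cone is defined by inequalities $a^Tx\le0$ with integer vectors $a$ satisfying $\|a\|_1\le B$, where $B\ge1$ has polynomial length. By (C), membership of a rational vector in $C$ is decidable in polynomial time.

Put $q^*=2^{D^2}(4B)^D$. For rational $\bar x\in R^D$, the algorithm of [14] finds in polynomial time an integer $q$ with $1\le q\le q^*$ and a vector $z\in\mathbb Z^D$ with $\|q\bar x-z\|_\infty\le1/(4B)$. Let $N$ be the least power of two with $N\ge8Bq^*$. Put $S=2D^2$ and $\delta=1/(4S)$, and fix shifts $\tau\in\{0,\dots,S-1\}^D$.

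*The procedure.* Start with $x^1=(1,y)$. Stage $l$ is executed if $\nu_l=\|x^l\|_\infty>0$. It computes

$$\xi_i=\frac N2\Big(\frac{x^l_i}{\nu_l}+1\Big)+\frac{\tau_l}S,\qquad \bar x_i=\frac{2\lfloor\xi_i\rfloor}N-1,$$

obtains $q_l$ and $z^l$ from $\bar x$, and sets $x^{l+1}=q_lx^l-\nu_lz^l$. Since $\|\bar x-x^l/\nu_l\|_\infty\le2/N$, we have

$$\|x^{l+1}\|_\infty\le\nu_l/(2B). \tag{10}$$

If $x_i^l\in\{0,\pm\nu_l\}$, then $x_i^{l+1}/\nu_l$ is an integer, and so it is zero by (10). The support thus shrinks at every stage, and at most $D$ stages are executed.

By (10), the sign of $a^Tx^1$ is that of the first nonzero number among $a^Tz^1,a^Tz^2,\dots$, and it is zero if there is none. Say that stage $l$ *rejects* if $\sum_{j\le l}N^{-j}z^j\notin C$. As $|a^Tz^j|\le Bq^*\le N/8$, some stage rejects if and only if $y\notin Q$.

*The network.* We implement $D$ stages. At stage $l$, multiply every constant term in the network of Lemma 3.3 by $\nu_l$, and supply the input $\nu_l\xi_i$, which is linear in $(x^l_i,\nu_l)$. This computes $\nu_lb(\xi_i)$ and $\nu_l\Delta(\xi_i)$, and gives zero if $\nu_l=0$. Put

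$$m_l=\min_i\nu_l\Delta(\xi_i)-\delta\nu_l.$$

If $m_1,\dots,m_l>0$, all digits found so far are correct, and those of stage $l$ are represented by $0$ or $\nu_l$. On such numbers, AND and NOT are $\min\{a,b\}$ and $\nu_l-a$. Earlier digits are brought to this scale by taking a minimum with $\nu_l$. If $\beta\in\{0,\nu_l\}$ represents a digit and $|t|\le\nu_l$, the product of that digit and $t$ is $\max\{-\beta,\min\{\beta,t\}\}$.

A network of polynomial size can therefore compute $x^{l+1}$ and a number $\zeta_l$ that equals $\nu_l$ if stage $l$ rejects and $0$ otherwise, provided that $m_1,\dots,m_l>0$. Define

$$Z_\tau(y)=\max\Big\{0,\ \max_l\min\{\zeta_l,m_1,\dots,m_l\}\Big\}.$$

Then $Z_\tau(y)>0$ implies $y\notin Q$.

*The shifts.* Fix $y\notin Q$ and choose $\tau$ uniformly at random. Given the earlier shifts, each coordinate of an executed stage has $\Delta(\xi_i)\le\delta$ for at most one value of $\tau_l$. With probability at least $1-D^2/S=\frac12$ this never happens, and then $Z_\tau(y)>0$.

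A network with $k$ units has at most $2^k$ patterns of active units, and for each pattern the arguments of all units are affine in $y$. Hence the signs of at most $H=S^Dk2^k$ affine functions determine, for every $\tau$, whether $Z_\tau(y)>0$. These functions have at most $(2H+1)^p$ sign vectors on $R^p$.

By the union bound, some list of $1+\lceil p\log_2(2H+1)\rceil$ shift vectors contains, for every $y\notin Q$, a $\tau$ with $Z_\tau(y)>0$. This number is polynomial, and the sum of the corresponding $Z_\tau$ is the required last unit. □

THEOREM 3.3. *Let $(Q_n)$ be tractable and let $T$ be an invertible rational affine map. Then $T(Q_n)$ has a formulation of polynomial size with affine denominators and with convex numerators and constraints of degree at most two.*

*Proof.* Assume that $Q=T(Q_n)\subset[1,2]^p$. Take the network of Lemma 3.6, with $W$ and $\rho$ as in Lemma 3.2(II). The variables are $\mu,\gamma\in[1,2]^p$, $s\in R^p$ and $u$. The constraints are the relaxation (4) with input $\mu$, upper bounds on $u$ that $\bar u$ satisfies on the cube, and

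$$u_k=0,\qquad \mu_i^2\le s_i\le4\quad(1\le i\le p).$$

Define

$$r_0=\frac{W(\mu,u)+\rho\|\mu\|_2^2-\rho\,e^Ts}{8\rho}-e^T\mu,\qquad r_i=\frac{s_i+\gamma_i^2}{2\gamma_i}\quad(1\le i\le p).$$

All numerators are convex. We have $r_i\ge\sqrt{s_i}\ge\mu_i$ and $s_i-\mu_i^2\le4(\sqrt{s_i}-\mu_i)\le4(r_i-\mu_i)$. Therefore

$$\sum_{i=0}^pr_i\ \ge\ \frac{W(\mu,u)}{8\rho}+\frac12\sum_{i=1}^p(r_i-\mu_i)\ \ge\ 0.$$

If the sum vanishes, then $r_i=\mu_i$ for $i\ge1$ and $u=\bar u(\mu)$. Since $u_k=0$, this gives $\mu\in Q$. Conversely, for $y\in Q$, the choice $\mu=\gamma=y$, $s_i=y_i^2$, $u=\bar u(y)$ is feasible and gives $r_i=y_i$ with sum zero. □

In particular, the pyramids $\widetilde M_n$ have quadratic formulations of polynomial size, although their linear formulations are exponentially large by Corollary 2.1.

## 4. Concluding Remarks

Passing to a common denominator can increase the size of (MFP) exponentially if the data are to remain linear, or convex–concave and semidefinite representable. This happens even when the upper image is a convex polyhedron. The parametric approach behind the Schaible dual in [15] keeps the denominators apart and avoids this cost. For linear formulations of tractable polytopes, Theorem 3.2 identifies the gain: only the cones at the vertices need small descriptions, rather than the whole polytope.

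The results have three limitations. First, Theorem 3.2 concerns all affine images of a family, and it does not characterize the least size in one prescribed coordinate system. Second, the constructions use coefficients of polynomial length but possibly exponential magnitude, so the frontier (2) may be extremely close to a hyperplane. We do not know whether Corollary 3.1 holds with polynomially bounded integer data, or with the matching polytope as the entire frontier. Third, Theorem 3.3 asserts existence only, and makes no claim that the upper image is convex.
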